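# SECOND ORDER EFFICIENCY OF MAXIMUM LIKELIHOOD IN SEMIPARAMETRIC MIXTURE MODELS

Claude

*Autonomous unpublished manuscript*

We determine the second order term in the mean square error of the joint maximum likelihood estimator in the exponential frailty model, and in the errors-in-variables model with known error covariance. The likelihood is maximized over all mixing distributions, without sieve or penalty. The true mixing density (on the logarithmic scale in the frailty model) is assumed to have exponential or stretched exponential tails and to satisfy a mild regularity condition; gamma frailties are included. We find the number of observations lost relative to the information bound, with its exact leading constant, and show that no estimator loses fewer in the local minimax sense. For a gamma frailty of shape $a$ this number is asymptotic to $(a+3)(\log n)^4/(72\pi^4a(a+2))$. The proof reduces the problem to the empirical Bayes regret of the nonparametric maximum likelihood estimator, and evaluates this regret as an integral over locations and frequencies.

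*Key words and phrases.* Mixture model, maximum likelihood, deficiency, second order efficiency, empirical Bayes, efficient score equation.

## 1. Introduction

Consider a sample from a density $\int p_\theta(x|z)\,d\eta(z)$, with $\theta$ real and the distribution $\eta$ unknown. Kiefer and Wolfowitz (1956) proved consistency of the joint maximum likelihood estimator $(\hat\theta_n,\hat\eta_n)$. Van der Vaart (1996) proved that $\hat\theta_n$ is asymptotically efficient in a frailty model, an errors-in-variables model and a scale mixture model. The one-step estimators of Bickel and Ritov (1987) and Pfanzagl (1990) are efficient too, and Franssen, Nguyen and Van der Vaart (2024) obtain corresponding results for posterior distributions. First order theory cannot distinguish between these methods. In particular, it does not say whether the rough, discrete estimator $\hat\eta_n$ wastes information about $\theta$.

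For parametric models such questions are answered by the second order theory of Fisher and Rao; see Efron (1975). Following Hodges and Lehmann (1970), we define the *deficiency* of an estimator $\tilde\theta_n$ by

$$d_n(\tilde\theta_n)=n\big(nI_\eta E_{\theta,\eta}(\tilde\theta_n-\theta)^2-1\big),$$

where $I_\eta$ is the efficient information. It is the number of observations lost relative to the information bound. Efficiency in mean square says only that $d_n=o(n)$.

We show that maximum likelihood has the smallest possible deficiency in the first two of Van der Vaart's examples, under the tail and regularity conditions (3.1)–(3.2) on the true mixing density, and with known error covariance in the second example. Both models contain a location mixture $f=k*g$ with kernel $k$ and mixing density $g$. The deficiency is asymptotic to an explicit multiple of

$$\frac1{2\pi}\iint 1\big\{n\,g(x)^2|\hat k(\omega)|^2\ge f(x)\big\}\,\omega^2\,dx\,d\omega ,$$

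where $\hat k$ is the Fourier transform, and $\log(g^2/f)$ and $\log|\hat k|^2$ are replaced by their leading terms. The domain of integration consists of the locations and frequencies at which a perturbation of $g$ can be detected. Any estimator must pay for the noise in this domain. Maximum likelihood pays for essentially nothing else, although it is not given the tails of $g$. For exponential tails the deficiency is of order $(\log n)^4$ in the frailty model and $(\log n)^{5/2}$ in the errors-in-variables model.

The closest earlier work is by Golubev and Härdle (2000), on partially linear models, and by Dalalyan, Golubev and Tsybakov (2006) and Dalalyan (2007), on a shift in Gaussian white noise. They attain exact second order bounds with specially weighted or penalized estimators. The principle that the second order term is the risk of estimating the score function comes from this work. Cheng and Kosorok (2008) bound higher order remainders for profile likelihood, without a matching optimality statement. The use of empirical Bayes ideas for estimating $\theta$ goes back to Lindsay (1985).

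Our regret calculation has separate interest. For normal mixtures, Jiang and Zhang (2009) gave polylogarithmic upper bounds and Polyanskiy and Wu (2021) gave lower bounds. Chen and Wu (2026) found the minimax rate for compactly supported priors, and Han, Martínez León and Qian (2026) proved local Hellinger bounds. These results concern rates. Theorems 3.1 and 4.1 give the exact constant for the unrestricted estimator and show that it is minimax over our classes of priors with unbounded support. Counting degrees of freedom by area in the location–frequency plane is classical [Landau (1967)], as is the optimality of a sharp frequency cutoff for analytic densities [Golubev and Levit (1996)]. The new point is that the likelihood equations produce such a cutoff by themselves.

Section 2 expresses the deficiency as a regret, for smooth mixture models with a reflection symmetry and mixing distributions with all moments. Section 3 computes the regret, and Section 4 proves optimality. Sections 5–7 treat the three examples. For scale mixtures, and for mixing distributions outside (3.1)–(3.2), we obtain the reduction and the bound $d_n=O(n^\varepsilon)$, but we do not prove second order efficiency.

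## 2. A general result

Let $\Gamma_\theta$ be a smooth one-parameter group of Euclidean motions of $\mathbb R^d$, and consider Lebesgue densities

$$p_{\theta,\eta}(x)=p_\eta(\Gamma_\theta x),\qquad p_\eta(x)=\int p(x|z)\,d\eta(z).$$

We assume that there is a reflection $x\to x^*$ with

$$(\Gamma_\theta x)^*=\Gamma_{-\theta}(x^*),\qquad p(x^*|z)=p(x|z)>0,\tag{2.1}$$

and that, for every multi-index $\alpha\ge0$ and $0<\varepsilon<1$,

$$|\partial_x^\alpha p(x|z)|\le C_{\alpha,\varepsilon}\,p(x|z)^{1-\varepsilon}.\tag{2.2}$$

In our rotation example $\theta$ is defined modulo $\pi$, and differences of angles are taken in $(-\pi/2,\pi/2]$.

Write $\dot\psi=(d/d\theta)\,\psi\circ\Gamma_\theta|_{\theta=0}$ and $l_\eta=\log p_\eta$. By (2.1) the dot interchanges functions that are even and odd under the reflection. The score $\dot l_\eta$ is odd and all nuisance scores are even, so $\dot l_\eta$ is the efficient score. Put $I_\eta=\int\dot l_\eta^2p_\eta$.

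Call a class $\mathscr H$ of mixing distributions *regular* if $\inf_{\mathscr H}I_\eta>0$ and each moment of $p_\eta$ is bounded on $\mathscr H$. All estimates below are uniform in the true $\eta\in\mathscr H$. The likelihood is always maximized over all mixing distributions. We assume that a maximizer exists for each $\theta$, and choose it as a measurable function of the unordered pairs $\{\Gamma_\theta X_i,(\Gamma_\theta X_i)^*\}$.

By equivariance we take the true $\theta$ to be $0$, and we drop the index $\eta$ from $p$, $l$ and $I$. Let $\hat\eta(0)$ be the maximizer at $\theta=0$, and set

$$s_i=\dot l(X_i),\qquad e_i=\dot l_{\hat\eta(0)}(X_i)-s_i,$$

$$R_n=E\sum e_i^2,\qquad R_n^\perp=E\min_\lambda\sum(e_i-\lambda s_i)^2.$$

An event is *negligible* if its probability is $O(n^{-K})$ for every $K$. As in Erdős, Knowles and Yau (2013), we write $Y_n\prec a_n$, or $Y_n=O_\prec(a_n)$, if $\{|Y_n|>n^\varepsilon a_n\}$ is negligible for every $\varepsilon>0$.

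**THEOREM 2.1.** *Assume (2.1)–(2.2), and let $\mathscr H$ be regular. Let $\hat\theta_n$ be equivariant, and let $\hat\eta_n$ maximize the likelihood at $\theta=\hat\theta_n$. Suppose that*

$$\hat\theta_n\prec n^{-1/2},\qquad E\hat\theta_n^4=O(n^C),\qquad E\Big|\sum_i\dot l_{\hat\eta_n}(\Gamma_{\hat\theta_n}X_i)\Big|^j=O(1)\ \text{ for all }j.\tag{2.3}$$

*Then $R_n^\perp\le R_n=O(n^\varepsilon)$ for every $\varepsilon>0$, and*

$$I\,d_n(\hat\theta_n)=R_n^\perp+O\Big(1+\sqrt{R_n^\perp}\Big).$$

For the joint maximum likelihood estimator, the sum in (2.3) vanishes. This is the efficient score equation of Van der Vaart (1996). The extra freedom will accommodate an intercept.

By Jensen's inequality, (2.2) holds for every mixture $q$. Hence $q^\varepsilon$ has uniformly bounded derivatives of every order, and the derivatives of $\log q$ are $O(q^{-\varepsilon})$. The true density $p$ is Lipschitz and has all moments, so it decays faster than any power. Consequently

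$$1+|x|\le C_\varepsilon p(x)^{-\varepsilon},\qquad\int p^\varepsilon\le C_\varepsilon,\qquad P\big(\min_ip(X_i)<n^{-K}\big)=O(n^{1-K/2}).$$

Let $H^2(q,p)=\int(\sqrt q-\sqrt p)^2$. The first lemma is a standard likelihood ratio bound; compare Wong and Shen (1995).

**LEMMA 2.2.** *Suppose that the restrictions of a class of densities to a set $\mathscr K$ of volume at most $n$ can be covered by $e^N$ uniform balls of radius $n^{-3}$. Outside an event of probability $nP(\mathscr K^c)+e^{-y}$, every $q$ in the class satisfies*

$$\sum\log(q/p)(X_i)+nH^2(q,p)\le2N+2y+4.$$

PROOF. For each ball let $\bar q$ be its upper envelope on $\mathscr K$, set to zero off $\mathscr K$. For $q$ in that ball,
$$\rho:=\int\sqrt{\bar qp}\le1-H^2(q,p)/2+2/n.$$
By Markov's inequality, $\prod\sqrt{\bar q/p}\,(X_i)\le e^{N+y}\rho^n$ for all balls simultaneously, except with probability $e^{-y}$. Take logarithms. □

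Functions with bounded derivatives of order $j$ have entropy $O(\delta^{-d/j})$ at radius $\delta$ on a unit cube [Kolmogorov and Tikhomirov (1961)]. Take $j$ large and $\mathscr K$ a ball of radius $n^\varepsilon$. We conclude that, for any random mixing distribution $\eta'$ and any random Euclidean motion $\Gamma$, the density $q=p_{\eta'}\circ\Gamma$ satisfies

$$\Big(\sum\log(q/p)(X_i)+nH^2(q,p)\Big)_+\prec1.\tag{2.4}$$

We also use the Gagliardo–Nirenberg inequality, on $\mathbb R^d$ or on a unit interval. For $j>|\alpha|$,

$$\|\partial^\alpha v\|_\infty\le C\|v\|_2+C\|v\|_2^{1-\rho}\max_{|\beta|=j}\|\partial^\beta v\|_\infty^\rho,\qquad\rho=\frac{2|\alpha|+d}{2j+d}.\tag{2.5}$$

Call a random function $\psi$ *small* if $\sup_x|\partial^\alpha\psi|\,p^\varepsilon\sqrt{1+np}\prec1$ for every $\alpha$ and $\varepsilon>0$. Smallness is preserved by the dot and by multiplication with $\dot l$ or $\ddot l$. Let $\mathbb P_n$ be the empirical measure.

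**LEMMA 2.3.** (i) *If $q$ is a random mixture with $H(q,p)\prec n^{-1/2}$, then $\varphi=\log(q/p+n^{-5})$ is small.*

(ii) *If $\psi$ is small, then $\sum\psi^2(X_i)\prec1$ and $n(\mathbb P_n-P)\psi\prec1$.*

PROOF. (i) The function $q+n^{-5}p$ is a multiple of a mixture, so $|\partial^\alpha\varphi|\le C(n/p)^\varepsilon$. Thus all derivatives of $v=\varphi\sqrt p$ are $O(n^\varepsilon)$. The inequality
$$|\log(y+n^{-5})|\le C\log n\,(|\sqrt y-1|+n^{-5})$$
gives $\|v\|_2\prec n^{-1/2}$. By (2.5) with $j$ large, $\|\partial^\alpha v\|_\infty\prec n^{-1/2}$. The two bounds together prove (i).

(ii) The sum $\sum(1+np(X_i))^{-1}$ has independent terms in $[0,1]$ and mean at most $\int(np)^\varepsilon$. It is therefore $\prec1$, and the first assertion follows.

For the second, let $\chi$ be smooth, equal to $0$ on $[0,1]$ and to $1$ on $[2,\infty)$. The function $\psi(1-\chi(np))$ is handled in the same way, because $n\int_{np\le2}p^{1-\varepsilon}=O(n^{2\varepsilon})$. The function $u=\psi\chi(np)\sqrt{np}$ has all derivatives $\prec1$ and is supported in a ball of radius $O(n^\varepsilon)$. Fourier inversion of $u$ therefore bounds the remaining part by $O_\prec(1)\int|Z(\omega)|(1+|\omega|)^{-d-1}d\omega$, where

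$$Z(\omega)=n(\mathbb P_n-P)\big[e^{i\omega\cdot x}(np)^{-1/2}1\{np\ge1\}\big].$$

This is a sum of bounded, independent, centered variables with total variance $O(n^\varepsilon)$. All its moments are $O(n^\varepsilon)$, uniformly in $\omega$. Apply the inequalities of Minkowski and Markov. □

PROOF OF THEOREM 2.1. Write $\hat\theta=\hat\theta_n$. By a diagonal argument, choose a deterministic $\tau$ with $n^{-1/2}\le\tau\prec n^{-1/2}$ such that $\{|\hat\theta|>\tau/2\}$ is negligible. For $t\in\{-\tau,0,\hat\theta,\tau\}$ let $q_t$ be the maximizing mixture at $\theta=t$, with $q_{\hat\theta}=p_{\hat\eta_n}$. Convexity of the model gives

$$\sum_i(q/q_t)(\Gamma_tX_i)\le n\quad\text{for every mixture }q.\tag{2.6}$$

In particular, $q_t\ge p/n$ at the points $\Gamma_tX_i$.

Since $p^\varepsilon$ and $q_t^\varepsilon$ are Lipschitz for every $\varepsilon$, outside a negligible event $p$ and $q_t$ vary by at most a factor $2$ along each path $\{\Gamma_sX_i:|s|\le2\tau\}$. On these paths $\varphi_t=\log(q_t/p+n^{-5})$ and its derivatives therefore differ from those of $\log(q_t/p)$ by $O_\prec(n^{-4})$.

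Taylor's formula gives $\sum(l(\Gamma_tX_i)-l(X_i))\prec1$. By (2.4) and $H(p\circ\Gamma_t,p)\le|t|\sqrt I/2$, we obtain $H(q_t,p)\prec n^{-1/2}$. Hence $\varphi_t$ is small, and $\sum e_i^2\prec1$. Since always $|e_i|\le C(n/p(X_i))^\varepsilon$, it follows that $R_n=O(n^\varepsilon)$.

Set
$$M_t(s)=\sum\varphi_t(\Gamma_sX_i),\qquad A_t=M_t'(0),\qquad B_t=M_t''(0).$$
Oddness gives $P\dot\varphi_t=0$, and integration by parts gives $P\ddot\varphi_t=-P\dot\varphi_t\dot l=P\varphi_t\ddot p/p$. By Lemma 2.3, $A_t\prec1$ and

$$B_t=-\sum(\dot\varphi_t\dot l)(X_i)+O_\prec(1)=\sum(\varphi_t\ddot p/p)(X_i)+O_\prec(1).\tag{2.7}$$

By Cauchy–Schwarz, $B_t$ and $\sup_{|s|\le\tau}|M_t'''(s)|$ are $\prec\sqrt n$. Thus, for $|s|\le\tau$,

$$\begin{aligned}M_t(s)&=M_t(0)+sA_t+\tfrac12s^2B_t+O_\prec(n^{-1}),\\ M_t'(s)&=A_t+sB_t+O_\prec(n^{-1/2}).\end{aligned}\tag{2.8}$$

The main task is to replace $A_{\hat\theta}$ and $B_{\hat\theta}$ by $A_0$ and $B_0$, without any smoothness of $t\to q_t$.

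Maximality of $q_t$ and (2.8) give $M_0(0)-M_t(0)\prec n^{-1/2}$. With $y_i=(q_t/q_0)(X_i)$, inequality (2.6) then yields
$$\sum(y_i-1-\log y_i)\prec n^{-1/2},$$
so that $\sum\log^2y_i\prec n^{-1/2}$. The last expression in (2.7) now shows that

$$B_t-B_0\prec n^{1/4}.\tag{2.9}$$

For $t\in\{0,\hat\theta\}$, maximality also gives
$$M_\tau(\tau)+M_t(t)\ge M_t(\tau)+M_\tau(t)-O_\prec(n^{-3}).$$
Insert (2.8) and (2.9), divide by $\tau-t\ge\tau/2$, and argue likewise at $-\tau$. We obtain

$$A_{-\tau}-O_\prec(n^{-1/4})\le A_t\le A_\tau+O_\prec(n^{-1/4}).\tag{2.10}$$

We show that both ends of (2.10) are nearly centered. Put $Y_i=\Gamma_\tau X_i$, and let $\mathscr F$ be generated by the pairs $\{Y_i,Y_i^*\}$. The function $\dot\varphi_\tau$ is odd and $\mathscr F$-measurable, and $Y_i$ has density $p\circ\Gamma_{-\tau}$. By (2.1) and (2.7),

$$E\big(M_\tau'(\tau)\,\big|\,\mathscr F\big)=\sum_i\dot\varphi_\tau(Y_i)\frac{p(X_i)-p(\Gamma_{2\tau}X_i)}{p(X_i)+p(\Gamma_{2\tau}X_i)}=\tau B_\tau+O_\prec(n^{-1/2}),$$

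where the ratio equals $-\tau\dot l(X_i)+O_\prec(n^{-1})$.

Let $N_\tau=M_\tau'(\tau)-E(M_\tau'(\tau)|\mathscr F)$ on the $\mathscr F$-measurable event $\{\max|\dot\varphi_\tau(Y_i)|\le n\}$, and $N_\tau=0$ otherwise. Then $|N_\tau|\le2n^2$, $EN_\tau=0$ and $A_\tau=N_\tau+O_\prec(n^{-1/2})$. The same holds at $-\tau$. By (2.10), outside a negligible event,

$$|A_{\hat\theta}-A_0|\le\min\big(N_\tau-N_{-\tau}+n^{-1/5},\ n^{1/10}\big).$$

The second moment of $A_{\hat\theta}-A_0$, restricted to the complement of that event, therefore tends to zero.

Let $S=\sum s_i$ and $V=\sum(\ddot l(X_i)+I)$, and let $\varrho$ be the sum in (2.3). The third derivative of $l$ along the group is odd, and hence centered. Taylor's formula, (2.8) and (2.9) give

$$\varrho=S-nI\hat\theta+\hat\theta V+A_{\hat\theta}+\hat\theta B_0+O_\prec(n^{-1/4}).$$

It follows that $\hat\theta$ is within $O_\prec(n^{-1})$ of both $S/(nI)$ and $S/\sum s_i^2$. With $\hat\lambda=\sum e_is_i/\sum s_i^2$ and (2.7),

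$$nI\hat\theta-S=\sum(e_i-\hat\lambda s_i)+\Big[\frac{SV}{nI}-\varrho+A_{\hat\theta}-A_0+O_\prec(n^{-1/4})\Big].$$

Outside a negligible event the bracket is bounded in $L_2$. The other two terms have polynomially bounded fourth moments, so this event can be ignored.

Given the pairs $\{X_i,X_i^*\}$, the vectors $(e_i,s_i)$ have independent random signs, and $\hat\lambda$ is fixed. Hence

$$\|nI\hat\theta-S\|_2=\sqrt{R_n^\perp}+O(1).$$

Finally, let $\rho$ be a smooth function supported in $(-1,1)$ and equal to the identity near $0$, extended periodically in the rotation case. Equivariance gives $E_t\rho(\hat\theta)=E_0\rho(\hat\theta+t)$. Differentiating at $t=0$ yields $E\rho(\hat\theta)S=E\rho'(\hat\theta)$, so $E\hat\theta S=1+O(n^{-K})$ for every $K$. Therefore $\|nI\hat\theta-S\|_2^2=I\,d_n(\hat\theta)+o(1)$. □

## 3. Regret in location mixtures

Let $T_1,\dots,T_n$ be a sample from $f=k*g$. We consider two kernels, and associate a function $\kappa(\omega)\sim-\log|\hat k(\omega)|^2$ with each:

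- the *normal* kernel $k=\phi$, with $\kappa(\omega)=\omega^2$;
- the *log-gamma* kernel $k(t)=\exp(2t-e^t)$, with $\kappa(\omega)=\pi|\omega|$.

Let $\hat f=k*\hat\eta$ maximize the likelihood over all distributions $\hat\eta$ on $\mathbb R$.

Fix a density $g_0$ such that, for some $0<\gamma\le1$ and $0<a,b<\infty$,

$$\lim_{x\to\infty}\frac{-\log g_0(x)}{x^\gamma}=a,\qquad\lim_{x\to-\infty}\frac{-\log g_0(x)}{|x|^\gamma}=b.\tag{3.1}$$

For the log-gamma kernel with $\gamma=1$ we also allow $b=\infty$. Assume further that

$$k*g_0(t+s)\le C\,k*g_0(t),\qquad t\in\mathbb R,\ |s|\le1.\tag{3.2}$$

It suffices that $g_0$ itself satisfies this inequality. In this section and the next, $\mathscr H$ is the class of densities $g$ with $g_0/C_0\le g\le C_0g_0$, for a fixed $C_0>1$. No smoothness of $g$ is required.

Put $b^*=\max(b,2b-2)$ for the log-gamma kernel with $\gamma=1$, and $b^*=b$ otherwise. Let $J(x)=ax^\gamma$ for $x\ge0$ and $J(x)=b^*|x|^\gamma$ for $x<0$. Define

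$$W_n=\frac1{2\pi}\iint1\{J(x)+\kappa(\omega)\le\log n\}\,\omega^2\,dx\,d\omega.$$

**THEOREM 3.1.** *Under (3.1)–(3.2), uniformly in $g\in\mathscr H$,*

$$E\sum_{i=1}^n\Big(\frac{\hat f'}{\hat f}-\frac{f'}f\Big)^2(T_i)=(1+o(1))W_n.$$

*The terms with $|T_i|\le\delta(\log n)^{1/\gamma}$ contribute at most $(\varepsilon_\delta+o(1))W_n$, where $\varepsilon_\delta\to0$ as $\delta\to0$.*

For the normal kernel, the left side is the total regret of the empirical Bayes rule $t+\hat f'/\hat f(t)$.

Write $L=\log n$ and $M=L^{1/\gamma}$, and define $\Omega>0$ by $\kappa(\Omega)=L$. Then $\Omega\ge\sqrt L$ for large $n$, and $W_n$ is a constant multiple of $M\Omega^3$. We fix a small $\delta>0$, on which the constants $c,C>0$ may depend. The letter $K$ denotes an arbitrarily large constant.

Both kernels satisfy, for $j\ge0$ and $0<\varepsilon\le1$,

$$|k^{(j)}(t)|\le C_{j,\varepsilon}\,k(t)^{1-\varepsilon}\Big(\int_{t-1}^{t+1}k\Big)^\varepsilon.\tag{3.3}$$

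By Hölder's inequality so does every mixture. With (3.2) this gives $|f^{(j)}|\le C_jf$. Moreover,

$$k(t-z)f(z)\le Cf(t).\tag{3.4}$$

Where $k$ decays superexponentially, this follows because $\log f$ is Lipschitz. On the left tail of the log-gamma kernel it follows because $e^{-2t}f(t)$ decreases.

The density $f$ satisfies (3.1) with the same constants, except that $b$ becomes $\min(b,2)$ for the log-gamma kernel with $\gamma=1$. Thus $\log(g^2/f)\sim-J$ in each tail where $J$ is finite. We can choose an interval $\mathscr I=[-C_1M,C_1M]$, with $C_1$ independent of $\delta$ and endpoints rounded to integers, that contains $\{nf\ge1\}$ and has $P(\mathscr I^c)\le n^{-4}$. Define

$$\mathscr A^-=\{(x,\omega):|x|\ge\delta M,\ J(x)+\kappa(\omega)\le(1-\delta)L\},$$

$$\sigma(x)=\big(L-J(x)1\{|x|\ge\delta M\}\big)_+ .$$

The tail estimates give, for $K$ large,

$$\frac n{f(x)}\Big(\int e^{-K|z-x|}g(z)\,dz\Big)^2\le e^{\sigma(x)+o(L)},\qquad x\in\mathscr I.\tag{3.5}$$

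For $|x|<\delta M$, this uses only that the integral is at most $Cf(x)$. If $b=\infty$ and $x\le-\delta M$, the integral is $O(e^{-K|x|})$, which suffices. On $\mathscr A^-$ we have, for $\delta'$ small,

$$n^{\delta/2}\le nf(x)\le n^{1-c},\qquad\inf_{|z-x|\le\delta'L}\frac{g(z)^2}{f(x)}\ge e^{-J(x)-\delta L/4}.\tag{3.6}$$

**LEMMA 3.2.** *Given $\varepsilon>0$, let $G(t)=\exp(-t^2/2\rho^2)$ with $\rho$ sufficiently large. There are functions $G_\nu$ with $k*G_\nu(t)=G(t)e^{i\nu t}$ such that, for all $\nu$, $z$ and $K$,*

$$|G_\nu(z)|\le C_Ke^{(1/2+\varepsilon)\kappa(\nu)-K|z|},\tag{3.7}$$

$$\Big|\int k(t-z)G(t)e^{i\nu t}dt\Big|\le C_Ke^{-(1/2-\varepsilon)\kappa(\nu)-K|z|}+C_Ke^{-\kappa(\nu)^2}.\tag{3.8}$$

PROOF. The transform $\hat k(\xi)$ equals $e^{-\xi^2/2}$, or the gamma function at $2-i\xi$. In both cases $1/\hat k$ is entire. Define $G_\nu$ by its transform $\hat G(\xi-\nu)/\hat k(\xi)$, and shift the contour of the inversion integral to $\operatorname{Im}\xi=\pm K$. Away from poles, $|\hat k|$ is within polynomial factors of $e^{-\kappa(\operatorname{Re}\xi)/2}$ on horizontal strips, by Stirling's formula in the second case. Integration against the Gaussian $\hat G$ gives (3.7).

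For (3.8), apply Parseval's formula and shift the contour likewise, taking $K$ noninteger. In the log-gamma case finitely many poles are crossed. Their residues are $O(e^{-\rho^2\nu^2/2})$, which gives the last term. □

We fix $\varepsilon$ and $\delta'$ small relative to $\delta$. A smooth function $\psi$ supported in $[-1,1]$ can be written

$$\psi(s)=G(s)\int c(\nu)e^{i\nu s}d\nu,\qquad|c(\nu)|\le C_K(1+|\nu|)^{-K},\tag{3.9}$$

with constants depending only on bounds for its derivatives.

Let $w$ be a fixed smooth real function supported in $[-1,1]$, and put $w_{x,\omega}(t)=w(t-x)e^{i\omega t}$. The next lemma says that on $\mathscr A^-$ the function $w_{x,\omega}/\sqrt f$ is nearly the score of a moderate perturbation of $g$.

**LEMMA 3.3.** *For $(x,\omega)\in\mathscr A^-$ there is a function $\beta$ with $\|\beta\|_\infty\le n^{1/2-c}$ such that, with $q=k*(\beta g)/f$, the difference $\varrho=q-w_{x,\omega}/\sqrt f$ satisfies, for all $t$ and $K$,*

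$$|\varrho(t)|+|\varrho'(t)|\le C_K\big(L^{-K}f(x)^{-1/2}e^{-K|t-x|}+n^{-K}\big).$$

PROOF. Apply (3.9) to $\psi(s)=w(s)\sqrt{f(x+s)/f(x)}$, and set

$$\beta(z)g(z)=\sqrt{f(x)}\,e^{i\omega x}\,1\{|z-x|\le\delta'L\}\int_{|\nu|\le\delta'\Omega}c(\nu)G_{\omega+\nu}(z-x)\,d\nu.$$

Here $\kappa(\omega+\nu)\le\kappa(\omega)+3\delta'L$, so (3.6) and (3.7) give $|\beta|\le n^{1/2-\delta/4}$.

Without the two truncations, convolution with $k$ would give exactly $w_{x,\omega}\sqrt f$. The truncation in $\nu$ changes this function and its derivative by at most
$$C_KL^{-K}\sqrt{f(x)}\,(1+|t-x|)G(t-x).$$
Dividing by $f(t)\ge f(x)e^{-C|t-x|}$ gives the first term of the bound.

By (3.7), the part removed by the truncation in $z$ is at most $C_Kn^{-K}e^{-K|z-x|}$. By (3.3), (3.4) and $f(x)\ge1/n$, its contribution is bounded by the second term. □

PROOF OF THEOREM 3.1. Put
$$r=\hat f/f,\qquad u=\sqrt{nf}\,(r-1),\qquad\xi=\sqrt{n/f}\,(\mathbb P_n-P).$$
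The signed measure $\xi$ plays the role of white noise. We shall show that $u$ reproduces $\xi$ on $\mathscr A^-$ and has little energy elsewhere.

All mixtures extend to uniformly bounded analytic functions on the strip $|\operatorname{Im}t|\le1$. Local Taylor expansions therefore show that Lemma 2.2 applies on $\mathscr I$ with $N=O(ML^2)$. On an event $\mathscr E$ of probability $1-O(n^{-3})$, all observations lie in $\mathscr I$ and

$$n\mathbb P_n\log r+nH^2(\hat f,f)\le L^C.$$

The gradient inequality $D(z):=\mathbb P_n[k(\cdot-z)/\hat f]\le1$ holds for all $z$, as in (2.6). It gives $n\hat f(T_i)\ge c$ and, on $\mathscr E$,

$$0\le\int(1-D)g=\mathbb P_n(1-1/r)\le\mathbb P_n\log r\le L^C/n.\tag{3.10}$$

By (3.3), the sum in the theorem is always $O(n^2)$. We may therefore work on $\mathscr E$, and we write $\bar E$ for expectation restricted to $\mathscr E$.

Partition $\mathscr I$ into unit intervals $Q$. Let $\zeta_Q$ be the supremum of $\sqrt{n/P(Q)}\,|(\mathbb P_n-P)(Q')|$ over subintervals $Q'\subset Q$. Conditioning on the number $N_Q$ of observations in $Q$ and using the Dvoretzky–Kiefer–Wolfowitz inequality gives $E\zeta_Q^2\le C$. Thus $\zeta^2=\sum\zeta_Q^2$ has mean $O(M)$. Integration by parts gives

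$$\Big|\int_{Q'}\psi\,d\xi\Big|\le C\zeta_Q\sup_{Q'}(|\psi|+|\psi'|),\tag{3.11}$$

also for random $\psi$.

*Step 1: high frequencies.* For $nf(x)\ge1$ define

$$V(x,\nu)=\sqrt{n/f(x)}\int(\hat f-f)(x+s)\,G(s)e^{i\nu s}ds.$$

With $H=H(\hat f,f)$, the Cauchy–Schwarz inequality gives

$$\int e^{-K|t-x|}|\hat f-f|(t)\,dt\le C\big(H\sqrt{f(x)}+H^2\big)\le L^C\sqrt{f(x)/n}.$$

Hence $|V|\le L^C$. Next, $G*\hat\eta-G*g=G_0*(\hat f-f)$. Convolve this identity with $e^{-K|\cdot|}$, and use $e^{-K|\cdot|}*G\asymp e^{-K|\cdot|}$ and (3.7). This yields

$$\int e^{-K|z-x|}d\hat\eta(z)\le C\int e^{-K|z-x|}g(z)\,dz+L^C\sqrt{f(x)/n}.$$

Together with (3.5) and (3.8), it shows that

$$|V(x,\nu)|\le Ce^{-c\kappa(\nu)}\quad\text{whenever }\kappa(\nu)\ge\sigma(x)+\delta L/2.\tag{3.12}$$

Fourier inversion in $\nu$ now gives

$$|u|+|u'|+|u''|\le L^C\quad\text{on }\{nf\ge1\}.\tag{3.13}$$

Let $\mathscr B=\{nf\ge L^A\}$, where $A$ is a constant much larger than the exponents so far. Normalize $\int w^2=1$, and put
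$$\chi(t)=\int_{\mathscr B}w^2(t-x)\,dx.$$
The function $\chi$ has a bounded derivative. It vanishes where $nf\le cL^A$ and equals $1$ where $nf\ge CL^A$. Near its support, $r-1$ and its first two derivatives are $O(L^C/\sqrt{nf})$.

Let $\mu$ be the measure $dx\,d\omega/2\pi$ on $\mathscr B\times\mathbb R$, and define

$$\tilde u(x,\omega)=\int w_{x,\omega}u\,dt,\qquad\tilde\xi(x,\omega)=\int w_{x,\omega}\,d\xi,$$

$$\mathscr A^+=\{(x,\omega):x\in\mathscr B,\ \kappa(\omega)\le\sigma(x)+\delta L\},\qquad\mathscr D=\mathscr A^+\setminus\mathscr A^-.$$

Applying (3.9) to $w(s)\sqrt{f(x)/f(x+s)}$ expresses $\tilde u$, up to a phase, as $\int c(\nu)V(x,\omega+\nu)\,d\nu$. By (3.12) and $|V|\le L^C$,

$$|\tilde u(x,\omega)|\le C_K|\omega|^{-K}\quad\text{for }x\in\mathscr B,\ (x,\omega)\notin\mathscr A^+.\tag{3.14}$$

Note that $|\omega|\ge c\sqrt L$ on this set.

*Step 2: low frequencies.* Let $(x,\omega)\in\mathscr A^-$, take $q$, $\beta$ and $\varrho$ from Lemma 3.3, and put
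$$\mathscr L(\psi)=\sqrt n\,\big(\mathbb P_n(\psi/r)-P\psi\big).$$
Since $1-D$ has a constant sign, (3.10) yields

$$|\mathscr L(q)|=\sqrt n\,\Big|\int\beta(1-D)g\Big|\le n^{-c}L^C.$$

For $\psi$ supported in $\mathscr B$,

$$\mathscr L(\psi)=\int\frac{\psi\sqrt f}r\,(d\xi-u\,dt).\tag{3.15}$$

By (3.6), $nf\ge n^{\delta/4}$ on an interval $|t-x|\le cL$. On this interval $r-1$ and $r'$ are bounded by a negative power of $n$. From (3.11), (3.13) and (3.15) we get
$$\mathscr L(w_{x,\omega}/\sqrt f)=\tilde\xi-\tilde u+O(n^{-c}(1+\zeta)).$$
The same formulas bound the contribution of $\varrho$ on this interval by $C_KL^{-K}(1+\zeta)$. Off the interval $|\varrho|\le1/n$, and the contribution is at most $2/\sqrt n$ because $\mathbb P_n(1/r)\le1$. Thus

$$|\tilde u-\tilde\xi|\le C_KL^{-K}(1+\zeta)\quad\text{on }\mathscr A^-.\tag{3.16}$$

*Step 3: the transition region and the extreme observations.* Call $Q$ an *outer* interval if $\chi$ is not identically $1$ on it. Near such an interval, $nf$ and the integrals of $n\hat f$ over unit intervals are at most $L^C$, by the Hellinger bound. By (3.3), for every $j$ and every $\varepsilon'>0$,

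$$n\hat f\le L^C,\qquad|n\hat f^{(j)}|\le C_{j,\varepsilon'}L^{\varepsilon'}(1+n\hat f)\quad\text{on }Q.\tag{3.17}$$

Put
$$v=\sqrt{1+n\hat f}-\sqrt{nf},\qquad v_Q=1+\|v\|_{L_2(Q)},\qquad\mathscr V=\int_{\mathscr I}v^2.$$
On an outer interval all derivatives of $v$ are $O(L^C)$, with the same exponent for all orders. Hence (2.5) gives

$$\sup_Q(|v|+|v'|)\le CL^{1/20}v_Q.\tag{3.18}$$

We split the inequality $0\le n\mathbb P_n(1-1/r)$ by means of $\chi$. For the outer part use
$$1-1/r\le2(\sqrt r-1)\le2v/\sqrt{nf},\qquad2v\sqrt{nf}=1+n(\hat f-f)-v^2.$$
With (3.11) and (3.18), these give

$$n\mathbb P_n(1-\chi)(1-1/r)\le\int_{\mathscr I}(1-\chi)\big(1+n(\hat f-f)-v^2\big)+CL^{1/20}\zeta\sqrt{M+\mathscr V}.$$

For the inner part use $1-1/r=(r-1)-(r-1)^2/r$. By (3.11), (3.13) and the choice of $A$,

$$n\mathbb P_n\chi(1-1/r)=n\int\chi(\hat f-f)+\int\chi u\,d\xi-\int\chi u^2+O\big((1+\zeta)/L\big).$$

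Add these relations, noting that $n\int_{\mathscr I}(\hat f-f)\le nP(\mathscr I^c)\le1$. Plancherel's formula in $\omega$ gives

$$\operatorname{Re}\int\overline{\tilde u}\,(\tilde u-\tilde\xi)\,d\mu+\int_{\mathscr I}(1-\chi)v^2\le CM+CL^{1/20}\zeta\sqrt{M+\mathscr V}.\tag{3.19}$$

We have $E|\tilde\xi|^2\le1$ everywhere. By (3.16), the part of the first integral over $\mathscr A^-$ tends to zero in mean. By (3.14), so does the part outside $\mathscr A^+$. On $\mathscr D$ the integrand is at least $(|\tilde u|^2-|\tilde\xi|^2)/2$. Writing $\Delta=\int_{\mathscr D}|\tilde u|^2d\mu$, we conclude that

$$\tfrac12\bar E\Delta+\bar E\int_{\mathscr I}(1-\chi)v^2\le\tfrac12\mu(\mathscr D)+CM+CL^{1/20}\sqrt{M(M+\bar E\mathscr V)}.$$

Since $|v|\le1+|u|$,
$$\mathscr V\le\int_{\mathscr I}(1-\chi)v^2+2\int|\tilde u|^2d\mu+CM.$$
Also $\mu(\mathscr A^+)=O(M\Omega)$, and (3.16) bounds the mean energy of $\tilde u$ on $\mathscr A^-$ by $O(M\Omega)$. Solving the resulting inequality for $\bar E\mathscr V$, and substituting back, we obtain

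$$\bar E\mathscr V=O(M\Omega),\qquad\bar E\Delta\le\mu(\mathscr D)+o(M\Omega).\tag{3.20}$$

*Step 4: the regret.* The sum in the theorem is $\sum(r'/r)^2(T_i)$.

Consider first an outer interval $Q$. We have $N_Q\le2nP(Q)+\zeta_Q^2$. By (3.17) and $n\hat f(T_i)\ge c$, we also have $|r'/r|(T_i)\le CL^{1/20}$. If $nP(Q)\le L^{1/5}v_Q^2$, the contribution of $Q$ is therefore at most $CL^{3/10}(v_Q^2+\zeta_Q^2)$. Otherwise, (3.18) and the identity $r-1=(v^2+2v\sqrt{nf}-1)/(nf)$ give

$$|r-1|+|r'|\le CL^{1/20}v_Q/\sqrt{nP(Q)}\le\tfrac12\quad\text{on }Q,$$

and the same bound follows. By (3.20), the outer intervals together contribute $O(L^{3/10}M\Omega)=o(W_n)$ in mean.

For the inner part, $\sqrt{nf}\,r'=u'-uf'/(2f)$. By (3.11) and (3.13),

$$\sum\chi(T_i)(r'/r)^2(T_i)=\int\chi\big(u'-uf'/(2f)\big)^2+O\big((1+\zeta)/L\big).$$

On the other hand,

$$\int\omega^2|\tilde u|^2d\mu=\int_{\mathscr B}\int\big(w(t-x)u'(t)+w'(t-x)u(t)\big)^2dt\,dx.$$

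Within distance $1$ of $\mathscr B$ we have $|u|\le C(1+|v|)$. The square roots of the two integrals on the right therefore differ by at most $C\sqrt{M+\mathscr V}$, which is $o(\sqrt{W_n})$ in $L_2$.

On $\mathscr A^-$, (3.6) gives $E|\tilde\xi|^2=1-|\int w_{x,\omega}\sqrt f|^2=1-o(1)$. Restriction to $\mathscr E$ does not affect this, because $|\tilde\xi|\le Cn$. On $\mathscr D$ we have $|\omega|\le2\Omega$. Combining (3.14), (3.16) and (3.20),

$$\Big|\bar E\int\omega^2|\tilde u|^2d\mu-\int_{\mathscr A^-}\omega^2d\mu\Big|\le4\Omega^2\mu(\mathscr D)+o(W_n).$$

Rescale $x$ by $M$ and $\omega$ by $\Omega$. As $\delta\to0$, uniformly in large $n$, we have $\mu(\mathscr D)/(M\Omega)\to0$ and $\int_{\mathscr A^-}\omega^2d\mu/W_n\to1$. This proves the first assertion.

For the second, repeat the calculation of the inner part with $\mathscr B$ replaced by $\mathscr B\cap\{|x|<\delta M\}$, over which $\mathscr A^-$ is empty. The terms with $|T_i|\le\delta M/2$ then contribute at most $4\Omega^2\mu(\mathscr D)+o(W_n)$. □

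## 4. Optimality

We first show that the regret in Theorem 3.1 cannot be improved. The argument uses the van Trees inequality [see Gill and Levit (1995)], with a target that depends on the data.

**THEOREM 4.1.** *Assume (3.1)–(3.2), and let $\varepsilon>0$. There are priors on densities $g_y$, with $\sup_y\|g_y/g_0-1\|_\infty\to0$, such that for large $n$ and $f_y=k*g_y$,*

$$E\sum_i\operatorname{Var}\big(f_y'/f_y(T_i)\,\big|\,T_1,\dots,T_n\big)\ge(1-\varepsilon)W_n.$$

*For any fixed affine function $h^\circ$, the quantities $\int tf_y(t)\,dt$ and $\int(f_y'/f_y+h^\circ)^2f_y$ differ from their values at $g_0$ by $o(n^{-1/2})$, uniformly in $y$.*

PROOF. Take $g=g_0$. Choose $w$ supported in $[0,1]$, with $0\le w\le1$ and $\int w^2\ge1-\delta$. Consider the real and imaginary parts of $\sqrt2\,w_{x,\omega}/\sqrt f$, for $(x,\omega)\in\mathscr A^-$ with $x\in\mathbb Z$ and $\omega\in2\pi\mathbb N$. There are $N\le L^C$ of these functions. Their Gram matrix in $L_2(P)$ is at most the identity, by orthogonality of the trigonometric system.

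Let $q_j=k*(\beta_jg)/f$ be their approximations from Lemma 3.3. By that lemma and (3.6),

$$\int(1+t^2)(|q_j|+|q_j'|)f\le n^{-c}.\tag{4.1}$$

Subtract $Pq_j$ from both $\beta_j$ and $q_j$, so that $\int\beta_jg=0$. Bound (4.1) persists. The vector $q=(q_j)$ satisfies $Pqq^T\le(1+o(1))\mathrm{Id}$, and $|q_j|+|q_j'|\le Cn^{1/2-c}$ by (3.3). A Riemann sum gives

$$w_n:=\sum_jP(q_j')^2=(1+o(1))\int w^2\cdot\frac1{2\pi}\iint_{\mathscr A^-}\omega^2\,dx\,d\omega.$$

Let $y_1,\dots,y_N$ be independent with a smooth, compactly supported density $\pi$. Choose $\pi$ so that its location score has variance at most $\delta$ and a finite fourth moment. Set

$$g_y=g\Big(1+n^{-1/2}\sum y_j\beta_j\Big),\qquad r_y=f_y/f=1+n^{-1/2}\sum y_jq_j.$$

Then $g_y/g-1$, $r_y-1$ and $r_y'$ are uniformly $O(n^{-c/2})$.

Let $Y_j$ be the derivative with respect to $y_j$ of the joint log density of $(y,T_1,\dots,T_n)$. For large $n$ we have $EYY^T\le(1+2\delta)\mathrm{Id}$ and $EY_j^4\le C$. Put $Z_i=n^{-1/2}\sum_jq_j'(T_i)Y_j$, and let $\hat h_i$ be the posterior mean of $r_y'/r_y(T_i)$. Integration by parts in $y$ gives

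$$E\sum_i\big(\hat h_i-r_y'/r_y(T_i)\big)Z_i=\sum_jE\int q_j'\,(q_j/r_y)'\,r_yf=w_n+o(1).$$

The entries of $\mathbb P_nq'q'^T-Pq'q'^T$ are $O(n^{-c/2}L^C)$ in $L_2$. Hence

$$E\sum_iZ_i^2=EY^T(\mathbb P_nq'q'^T)Y\le(1+2\delta)w_n+o(1).$$

The Cauchy–Schwarz inequality proves the first assertion if $\delta$ is small.

The assertion about the mean follows from (4.1). For the last assertion put $h=f'/f+h^\circ$, which grows at most linearly, and apply (4.1) to

$$\int(f_y'/f_y+h^\circ)^2f_y=\int\big(h^2r_y+2hr_y'+r_y'^2/r_y\big)f.\qquad\square$$

We return to the model of Section 2. Suppose that there is a statistic $T$ which, at $\theta=0$, has density $f_\eta=k*\eta$, and that $p_\eta(x)/f_\eta(T(x))$ is free of $\eta$. Suppose also that

$$\dot l_\eta=U\,h_\eta(T),\qquad h_\eta=f_\eta'/f_\eta+h^\circ.\tag{4.2}$$

Here $h^\circ$ is a fixed affine function, and $U$ is a statistic independent of $T$, with a fixed distribution of mean zero and variance $\sigma^2$.

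**THEOREM 4.2.** *Assume this structure, the conditions of Theorem 2.1 and (3.1)–(3.2). Then, uniformly in $\theta$ and $\eta\in\mathscr H$,*

$$I_\eta\,d_n(\hat\theta_n)=(1+o(1))\,\sigma^2W_n.$$

*For every open interval $\Theta_0$ and every sequence of estimators $\tilde\theta_n$,*

$$\sup_{\theta\in\Theta_0,\ \eta\in\mathscr H}I_\eta\,d_n(\tilde\theta_n)\ge(1+o(1))\,\sigma^2W_n.$$

Since $C_0$ can be arbitrarily close to $1$, the lower bound is local in both parameters. When the two assertions hold, we call $\hat\theta_n$ *second order efficient*.

PROOF. The estimator $\hat\eta(0)$ depends only on the $T_i$. Hence Theorem 3.1 and (4.2) give $R_n\sim\sigma^2W_n$. Splitting $\sum e_is_i$ according to the size of $|T_i|$,

$$R_n-R_n^\perp\le2E\sum_{|T_i|\le\delta M}e_i^2+2E\Big[\sum e_i^2\cdot\frac{\sum_{|T_i|>\delta M}s_i^2}{\sum s_i^2}\Big].$$

The first term is at most $2\sigma^2(\varepsilon_\delta+o(1))W_n$. In the second term the ratio is at most $1$, and its numerator has mean $O(n^{1-c})$. Outside a negligible event its denominator exceeds $nI/2$, and $\sum e_i^2\prec1$. The second term therefore tends to zero. Thus $R_n^\perp\sim\sigma^2W_n$, and Theorem 2.1 gives the first assertion.

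For the lower bound we may assume that the risks are finite. In the rotation case, shrink $\Theta_0$ and project the estimator onto its closure. Give $\theta$ a smooth prior density $\lambda$, compactly supported in $\Theta_0$, with finite Fisher information $I_\lambda$. Independently, give $\eta$ the prior of Theorem 4.1.

Let $S_y$ be the score of the sample for $\theta$ at $(\theta,g_y)$, and $I_y$ the information per observation. Integration by parts in $\theta$ gives $E[(\tilde\theta_n-\theta)(S_y+\lambda'/\lambda)\,|\,y]=1$. Therefore

$$E\big(nI_y(\tilde\theta_n-\theta)-S_y-\lambda'/\lambda\big)^2=E\,I_yd_n(\tilde\theta_n)+I_\lambda.\tag{4.3}$$

By Theorem 4.1, $I_y=I_0+o(n^{-1/2})$, so $\|S_y/I_y-S_y/I_0\|_2\to0$. The square root of the left side of (4.3) is thus at least

$$(1+o(1))\,\|nI_0(\tilde\theta_n-\theta)-S_y\|_2-O(1).$$

The square of this norm is at least $E\operatorname{Var}(S_y|\theta,X_1,\dots,X_n)$.

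Given $\theta$, the posterior distribution of $y$ depends only on the variables $T_i=T(\Gamma_\theta X_i)$. The corresponding $U_i$ are centered and independent of each other, of the $T_i$ and of $y$. The last expectation therefore equals
$$\sigma^2E\sum_i\operatorname{Var}\big(f_y'/f_y(T_i)\,\big|\,T_1,\dots,T_n\big).$$
Apply Theorem 4.1 and let $\varepsilon\to0$. □

## 5. A frailty model

Given $z$, let $X$ and $Y$ be independent exponential variables with hazards $e^{\theta-z}$ and $e^{-\theta-z}$. Thus $e^{-z}$ is the frailty and $2\theta$ is the logarithm of the hazard ratio. This is the model of Section 4 of Van der Vaart (1996), reparametrized.

In the coordinates $x=(\log X,\log Y)$, take $\Gamma_\theta x=(x_1+\theta,x_2-\theta)$ and $x^*=(x_2,x_1)$. The kernel is $\prod_j\exp(x_j-z-e^{x_j-z})$, and (2.1)–(2.2) hold.

Here and in the next two sections, a maximizer over $\eta$ exists for every $\theta$ [Lindsay (1983)]. The profile likelihood is continuous, and it is either periodic or vanishes at infinity. Thus a joint maximizer exists, and we take an equivariant version.

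**COROLLARY 5.1.** *If $\eta$ has all moments, the conclusion of Theorem 2.1 holds for the maximum likelihood estimator. Under (3.1)–(3.2) for the log-gamma kernel, it is second order efficient, with $\sigma^2=1/3$. For $\gamma=1$,*

$$I_\eta\,d_n(\hat\theta_n)\sim\frac1{36\pi^4}\Big(\frac1a+\frac1{b^*}\Big)(\log n)^4.$$

*In particular, if the frailty is gamma distributed with shape $a$, then*

$$d_n(\hat\theta_n)\sim\frac{a+3}{72\pi^4a(a+2)}(\log n)^4.$$

PROOF. At $\theta=0$, the variable $U=(X-Y)/(X+Y)$ is uniform on $(-1,1)$ and independent of $T=\log(X+Y)$. The density of $T$ is the log-gamma mixture $f_\eta$, and
$$p_\eta(x)=e^{x_1+x_2-2T}f_\eta(T).$$
Thus (4.2) holds with $h_\eta=f_\eta'/f_\eta-2<0$, and $I_\eta=Eh_\eta^2/3\ge4/3$.

Under $(\theta,\eta)$, the variable $x_1-x_2+2\theta$ is standard logistic, whatever $\eta$ is. Hellinger distance decreases when passing to a marginal distribution, so (2.4) gives $\hat\theta_n\prec n^{-1/2}$.

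The likelihood equation for $\theta$ states that a combination of the numbers $\tanh(\hat\theta_n+(x_{i1}-x_{i2})/2)$, with negative coefficients, vanishes. Hence $|\hat\theta_n|\le\max_i|x_{i1}-x_{i2}|/2$. This verifies (2.3), and Theorems 2.1 and 4.2 apply. For $\gamma=1$,

$$W_n=\frac1{3\pi^4}\int(L-J(x))_+^3\,dx=\frac1{12\pi^4}\Big(\frac1a+\frac1{b^*}\Big)L^4.$$

For a gamma frailty we may take unit scale. Then $g_0(z)\propto\exp(-az-e^{-z})$, so (3.1) holds with $b=\infty$. Also $f(t)\propto e^{2t}(1+e^t)^{-a-2}$, which satisfies (3.2). Finally, $h=-(a+2)e^T/(1+e^T)$, and $e^T/(1+e^T)$ has the beta$(2,a)$ distribution. Hence $I_\eta=2(a+2)/(a+3)$. □

## 6. Errors-in-variables

We observe a random point on an unknown line, with a bivariate normal error of known covariance. After a linear transformation the covariance is the identity, and

$$X=Z(\cos\theta,\sin\theta)+\alpha(-\sin\theta,\cos\theta)+\text{error},\qquad Z\sim\eta.$$

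The likelihood is maximized over $(\theta,\alpha,\eta)$. The parameter of interest is the angle $\theta$, modulo $\pi$. With $T=Z+N(0,1)$, its efficient information is $\tilde I_\eta=\operatorname{Var}E(Z|T)$. In this section $d_n$ is defined with $\tilde I_\eta$.

**COROLLARY 6.1.** *If $\eta$ is nondegenerate and has all moments, the conclusion of Theorem 2.1 holds for the maximum likelihood estimator, with $\eta$ centered at its mean. If $g_0$ has mean zero and satisfies (3.1)–(3.2) for the normal kernel, the estimator is second order efficient, and*

$$\tilde I_\eta\,d_n(\hat\theta_n)\sim\frac{a^{-1/\gamma}+b^{-1/\gamma}}{3\pi}\int_0^1(1-s^\gamma)^{3/2}ds\ (\log n)^{3/2+1/\gamma}.$$

*For $\gamma=1$ the right side is $(2/(15\pi))(1/a+1/b)(\log n)^{5/2}$.*

The conditions hold, for instance, for logistic and Laplace distributions of $Z$.

PROOF. Let $\Gamma_\theta$ be the rotation through $-\theta$, write $\Gamma_\theta x=(T_\theta,U_\theta)$, and let $x^*=(x_1,-x_2)$. The submodel $\alpha=0$ has kernel $\phi(x_1-z)\phi(x_2)$, and satisfies (2.1)–(2.2). It also satisfies (4.2), with $\sigma^2=1$ and
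$$h_\eta(t)=t+f_\eta'/f_\eta(t)=E(Z|T=t).$$
Its information is $I_\eta=\tilde I_\eta+(EZ)^2$, and $\tilde I_\eta\ge(\operatorname{Var}Z)^2/(1+\operatorname{Var}Z)$.

The estimator $\hat\theta_n$ is equivariant under rotations of the data and invariant under translations. We may therefore assume that $\theta=\alpha=EZ=0$. Centering translates the members of $\mathscr H$ by bounded amounts, which affects none of the estimates of Section 3.

The full likelihood is $\prod f_\eta(T_{\theta,i})\phi(U_{\theta,i}-\alpha)$. Thus $\hat\eta_n$ also maximizes the likelihood of the submodel at $\hat\theta_n$, and $\hat\alpha_n=\bar U_{\hat\theta_n}$. The likelihood equation for $\theta$ reads

$$\sum_i\dot l_{\hat\eta_n}(\Gamma_{\hat\theta_n}X_i)=n\bar U_{\hat\theta_n}\bar T_{\hat\theta_n}.$$

The right side is bounded in absolute value by $n|\bar X|^2$, all of whose moments are bounded.

It remains to check the rate in (2.3). By (2.4), the Hellinger distance $H$ between the fitted and the true density is $\prec n^{-1/2}$. The functions
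$$\Psi(\omega)=|Ee^{i\omega\cdot X}|^2e^{|\omega|^2}$$
of the two distributions differ by $O(H)$ on bounded sets. The fitted $\Psi$ is constant in the direction normal to the fitted line. The true $\Psi$ equals $|Ee^{i\omega_1Z}|^2$. By the moment bounds and the lower bound on $\operatorname{Var}Z$, its derivative in $\omega_1$ is at most $-c$ on $[t_0,2t_0]$, for a small fixed $t_0$.

Move from $(t_0,0)$ a distance $t_0$ along the fitted normal, so that the first coordinate becomes $t_0(1+|\sin\hat\theta_n|)$. Comparison of the two functions gives $|\sin\hat\theta_n|\le CH$. This proves (2.3), and the expansions follow from Theorems 2.1 and 4.2.

For the lower bound, use the submodel $\alpha=0$. By Theorem 4.1, the densities $g_y$ have mean $o(n^{-1/2})$, so $I_y-\tilde I_y=o(1/n)$. Replacing $I_y$ by $\tilde I_y$ changes $I_yd_n$ by $o(1)$ when the mean square error is $O(1/n)$. Otherwise the lower bound is trivial. □

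## 7. Scale mixture

Let $p_\theta(x|z)=z^{-1}\phi((x-\theta)/z)$, where $z$ ranges over $[m,\infty)$ for a known $m>0$.

**COROLLARY 7.1.** *If $\eta$ has all moments, the conclusion of Theorem 2.1 holds for the maximum likelihood estimator. In particular, for every $\varepsilon>0$,*

$$E(\hat\theta_n-\theta)^2=\frac1{nI_\eta}+O(n^{-2+\varepsilon}).$$

PROOF. Take $\Gamma_\theta x=x-\theta$ and $x^*=-x$. Condition (2.1) is clear, (2.2) holds because $z\ge m$, and $I_\eta\ge1/\operatorname{Var}X$. The estimator lies in the range of the observations and solves the score equation. It is the median of the fitted distribution, so $|P(X\le\hat\theta_n)-1/2|$ is bounded by the Hellinger distance between the fitted and the true density. The true density is bounded below near its center. Hence (2.4) gives $\hat\theta_n\prec n^{-1/2}$, and (2.3) holds. □

In this model Theorem 2.1 identifies the deficiency as a regret, but Section 3 does not evaluate it. Whether maximum likelihood is second order efficient here remains open.
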